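\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sL}{\mathsf L_\delta}
\newcommand{\cA}{\mathcal A}

\title{Local boundary stabilization of a fluid-structure system without structural damping by a delayed finite-dimensional output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the three-dimensional Navier-Stokes equations in a periodic layer bounded by a rigid wall and by an elastic plate, which may be undamped. The boundary conditions are of Navier or no-slip type, with nonzero friction on the wall. We prove that every stationary state of class $H^2\times H^1\times H^4$, with a body force in $H^1$ and without contact, can be locally stabilized at any exponential rate. The control acts on an arbitrarily small part of the wall, with any prescribed constant delay. It is produced by a finite-dimensional differential equation, driven by finitely many averages of the plate displacement and of the fluid velocity in an arbitrarily small region. The same controller works, with uniform estimates, for all nearby values of the delay and of the damping coefficient. An example shows that the friction on the wall cannot be dropped.
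\end{abstract}

\tableofcontents

\section{Introduction}
A viscous incompressible fluid fills a horizontally periodic layer between a rigid wall and an elastic plate. Djebour \cite{D} studied the stabilization of this system around a stationary state by a delayed control on the wall, for a plate with structural damping. The damping makes the linearized system parabolic, and the method of \cite{D} depends on this. Our main purpose is to remove the damping. We also replace the measurement of the whole fluid by a local one. We begin with the equations.

Let $\omega=(\mathbb R/L_1\mathbb Z)\times(\mathbb R/L_2\mathbb Z)$ and $\Gamma_0=\omega\times\{0\}$. For $\eta:\omega\to(-1,\infty)$, put
$$
\Omega(\eta)=\{(s,x_3)\in\omega\times\mathbb R\ ;\ 0<x_3<1+\eta(s)\},\qquad
\Gamma(\eta)=\{(s,1+\eta(s))\ ;\ s\in\omega\}.
$$
The velocity $U$, the pressure $P$ and the displacement $\eta$ satisfy
\begin{equation}\label{sys}
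\left\{\begin{array}{rl}
\partial_tU+(U\cdot\nabla)U-\nabla\cdot\mathbb T(U,P)=f^S,\quad \nabla\cdot U=0&\text{in }\Omega(\eta(t)),\\[2pt]
\sL\eta=-\sqrt{1+|\nabla\eta|^2}\;\mathbb T(U,P)n\cdot e_3+h^S&\text{in }\omega,
\end{array}\right.
\end{equation}
where $n$ is the outer unit normal, $D(U)$ is the symmetric part of $\nabla U$, and
$$
\mathbb T(U,P)=2\nu D(U)-PI_3,\qquad \sL=\partial_{tt}+\alpha\Delta^2-\delta\Delta\partial_t,\qquad \nu,\alpha>0,\quad\delta\geq0 .
$$
The control $v$ has zero flux through $\Gamma_0$. It enters the Navier conditions
\begin{equation}\label{bc}
\left\{\begin{array}{rll}
(U-v)\cdot n=0,&[2\nu D(U)n+\beta_1(U-v)]_\tau=0&\text{on }\Gamma_0,\\[2pt]
(U-\partial_t\eta\,e_3)\cdot n=0,&[2\nu D(U)n+\beta_2(U-\partial_t\eta\,e_3)]_\tau=0&\text{on }\Gamma(\eta(t)),
\end{array}\right.
\end{equation}
in which $[\cdot]_\tau$ is the tangential part. The value $\beta_1=\infty$ stands for $U=v$, and $\beta_2=\infty$ for $U=\partial_t\eta\,e_3$. The initial conditions are
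\begin{equation}\label{ic}
(U,\eta,\partial_t\eta)(0)=(U^0,\eta^0,\eta^1)\in H^1(\Omega(\eta^0))\times H^3(\omega)\times H^1(\omega).
\end{equation}
We use the same notation for spaces of scalar and of vector functions.

We fix a stationary solution $(w^S,p^S,\eta^S)$ of \eqref{sys}, \eqref{bc} with $v=0$, set $\Omega=\Omega(\eta^S)$, and assume
\begin{equation}\label{reg}
\begin{gathered}
f^S\in H^1(\omega\times\mathbb R),\quad h^S\in L^2(\omega),\quad 1+\eta^S>0,\\
(w^S,p^S,\eta^S)\in H^2(\Omega)\times H^1(\Omega)\times H^4(\omega).
\end{gathered}
\end{equation}
This state need not be small. The data \eqref{ic} are called \emph{compatible} if $\int_\omega(\eta^0-\eta^S)=0$, $\nabla\cdot U^0=0$, and the normal components of $U^0$ on $\Gamma_0$ and of $U^0-\eta^1e_3$ on $\Gamma(\eta^0)$ vanish. On a boundary with $\beta_i=\infty$, the whole vector must vanish.

Next we describe the feedback. Fix nonempty open sets $\Gamma_c\subset\Gamma_0$ and $\mathcal O\Subset\Omega$. The \emph{actuators} are fields $v_1,\dots,v_{N_c}\in C_c^\infty(\Gamma_c)$ with zero flux. The \emph{sensors} are pairs $(\phi_i,\zeta_i)\in C_c^\infty(\mathcal O)\times C^\infty(\omega)$, $1\le i\le N_o$. With $U$ extended by zero, they give the measurements
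\begin{equation}\label{meas}
m_i(t)=\int_{\mathcal O}(U(t)-w^S)\cdot\phi_i\,dx+\int_\omega(\eta(t)-\eta^S)\zeta_i\,ds .
\end{equation}
For real matrices $A_c,B_c,C_c$ and a delay $t_1\ge0$, the control is
\begin{equation}\label{fb}
v(t)=\sum_{j=1}^{N_c}\big(C_cq(t-t_1)\big)_j\,v_j,\qquad q'=A_cq+B_cm\ \text{ for }t>0,\qquad q=0\ \text{ for }t\le0 .
\end{equation}
Thus $v(t)$ depends only on measurements made before time $t-t_1$.

To compare velocities defined on different domains, we transport them to $Q=\omega\times(0,1)$. Let $\Gamma_1=\omega\times\{1\}$. Fix $\psi^S\in H^{9/2}(Q)$ with $\partial_3\psi^S>0$ on $\overline Q$, $\psi^S=y_3$ near $\Gamma_0$ and $\psi^S=1+\eta^S$ on $\Gamma_1$; if $\eta^S=0$, take $\psi^S=y_3$. Put $X^S=(y_1,y_2,\psi^S)$. Choose $\varepsilon_0\in(0,1/2)$ with $(X^S)^{-1}(\mathcal O)\subset\{y_3<1-\varepsilon_0\}$, and $\chi\in C_c^\infty(-\varepsilon_0,\varepsilon_0)$ equal to $1$ near $0$. Define an extension operator on Fourier modes by
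$$
E(e^{ik\cdot s})=\chi\big((1+|k|)(1-y_3)\big)e^{ik\cdot s},
$$
and set
\begin{equation}\label{chg}
\begin{gathered}
\xi=\eta-\eta^S,\qquad \psi=\psi^S+E\xi,\qquad X=(y_1,y_2,\psi),\\
J=\partial_3\psi,\qquad \sP=J^{-1}\nabla X,\qquad U\circ X=\sP\widetilde u .
\end{gathered}
\end{equation}
If $\xi$ is small in $H^{5/2}(\omega)$, then $X$ is a $C^1$ diffeomorphism from $Q$ onto $\Omega(\eta)$. Let $u^S$ be the field $\widetilde u$ of the stationary state, and let
$$
u=\widetilde u-u^S,\qquad p=P\circ X-p^S\circ X^S .
$$
The initial values of $(u,\xi,\partial_t\xi)$ are denoted by $(u^0,\xi^0,\xi^1)$.

We write $\dot H^r(\omega)$ for the elements of $H^r(\omega)$ with zero mean. A function $f$ belongs to $H^r_\gamma(Z)$ if $e^{\gamma t}f\in H^r(0,\infty;Z)$, and $L^p_\gamma(Z)$ is defined likewise. Finally,
$$
\mathbb U=L^2_\gamma(H^2(Q))\cap H^1_\gamma(L^2(Q)),\qquad
\mathbb X=L^2_\gamma(\dot H^{7/2}(\omega))\cap H^1_\gamma(\dot H^{3/2}(\omega)).
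$$
A solution is \emph{strong} if $1+\eta>0$ and, on compact time intervals,
$$
\eta\in C(H^3)\cap C^1(H^1)\cap L^2(H^{7/2})\cap H^1(H^{3/2}),
$$
while $U,\partial_tU,\nabla U,\nabla^2U,P,\nabla P$ are square integrable on the space-time fluid domain. The plate equation holds in the sense of distributions. Our main result is the following.

\begin{Theorem}\label{main}
Assume \eqref{reg}, $\beta_1\in(0,\infty]$ and $\beta_2\in[0,\infty]$. Let $\delta_0\geq0$, $t_0\ge0$ and $\gamma>0$. There exist actuators, sensors, matrices $A_c,B_c,C_c$ and constants $\varepsilon,R,C>0$ with the following property. Let $\delta\ge0$ and $t_1\geq0$ satisfy $|\delta-\delta_0|+|t_1-t_0|\le\varepsilon$. For all compatible data with
$$
I_0:=\|u^0\|_{H^1(Q)}+\|\xi^0\|_{H^3(\omega)}+\|\xi^1\|_{H^1(\omega)}\le R,
$$
the system \eqref{sys}--\eqref{ic}, \eqref{meas}, \eqref{fb} has a unique global strong solution, and
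\begin{multline}\label{est}
\|u\|_{\mathbb U}+\|\nabla p\|_{L^2_\gamma(L^2(Q))}+\|\xi\|_{\mathbb X}\\
+\sup_{t\ge0}e^{\gamma t}\big(\|u(t)\|_{H^1}+\|\xi(t)\|_{H^3}+\|\partial_t\xi(t)\|_{H^1}+|q(t)|\big)\le CI_0 .
\end{multline}
\end{Theorem}

The restriction $\beta_1>0$ cannot be removed, whatever the form of the control.

\begin{Proposition}\label{neg}
Let $\beta_1=0$, $\beta_2\in[0,\infty]$, $\delta\ge0$, $f^S=0$, $h^S=0$ and $(w^S,p^S,\eta^S)=0$. Let $\kappa\in[0,\pi/2]$ solve $\nu\kappa\tan\kappa=\beta_2$, and let $\gamma>\nu\kappa^2$. There are no constants $R,C>0$ such that all compatible data with $I_0\le R$ admit a control and a global strong solution with $\|u\|_{\mathbb U}+\|\xi\|_{\mathbb X}\le CI_0$.
\end{Proposition}

\begin{Remark}
Theorem 1.1 of \cite{D} requires structural damping, $f^S,w^S\in W^{2,\infty}$, $p^S\in W^{1,\infty}$ and $\eta^S\in C^4$. Its feedback reads the velocity of the whole fluid and of the plate, keeps their past through a Volterra kernel, and is built for one value of $(\delta,t_0)$. With $\delta_0=0$, Theorem \ref{main} covers the undamped plate, and gives one controller and one neighborhood of the stationary state for all small $\delta\geq0$. The initial data have the same regularity as in \cite{D}.

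For $\delta>0$ we also recover $\xi\in L^2_\gamma(H^4)\cap H^2_\gamma(L^2)$. Indeed, the proof bounds $\sL\xi$ in $L^2_\gamma(H^{1/2})$, and the maximal regularity of the damped plate \cite{CT} applies to $e^{\gamma t}\xi$.
\end{Remark}

\begin{Remark}
The statement in \cite{D} allows $\beta_1=0$. Proposition \ref{neg} shows that this case has to be excluded. The control is then purely normal, and the observation of the adjoint system misses the tangential velocity, which unique continuation requires.
\end{Remark}

The stabilization results for such models that we know of all use structural damping. In two dimensions, Raymond \cite{R} and Fourni\'e, Ndiaye and Raymond \cite{FNR} act on the beam, while Badra and Takahashi \cite{BT17} act on the fluid boundary. The three-dimensional result \cite{D} applies the theory of delayed parabolic systems of \cite{DTV}. Decay estimates without control near the rest state, again with damping, are given in \cite{BKLM}. For $\delta=0$, Gevrey regularity of the linear semigroup was proved in \cite{BT19,BT22} in two dimensions and in \cite{AMM} in three. Local-in-time strong solutions for undamped plates and shells in three dimensions were obtained recently by Breit, Mensah, Schwarzacher and Su \cite{BMSS}.

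The key step here is Proposition \ref{res}: the fluid velocity satisfies a parabolic resolvent estimate uniformly as $\delta\to0$, although the plate is only controlled in $L^2(H^{7/2})$. The missing half derivative is restored by a smoothing change of variables, an idea due to Beale \cite{B}. The controller combines known tools: the Fattorini-Hautus test as used in \cite{BT11}, Artstein's reduction \cite{A}, and compensators obtained by rational approximation \cite[Chapter 9]{CZ}. Observers for delayed parabolic equations are studied in \cite{KR}.

Section \ref{s2} rewrites the problem in $Q$ and linearizes it. Section \ref{s3} contains the resolvent estimates and the construction of the controller. Section \ref{s4} estimates the nonlinear terms and proves Theorem \ref{main} and Proposition \ref{neg}.

\section{Change of variables}\label{s2}
Let us first check that $\psi^S$ exists. Take a smooth nondecreasing $\varrho$ on $[0,1]$, zero near $0$, with $\varrho(1)=1$ and with $\max\varrho'$ so close to $1$ that $1+\varrho'\eta^S>0$. Take a smooth $\eta^\flat$ close to $\eta^S$ in $H^4$. Then add to $y_3+\varrho(y_3)\eta^\flat$ a small $H^{9/2}$ extension of $\eta^S-\eta^\flat$ that vanishes near $\Gamma_0$.

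For $b\in\mathbb C^3$, write $b_h=(b_1,b_2,0)$. We use the space and the trace operator
$$
V=\{\phi\in H^1(Q)\ ;\ \nabla\cdot\phi=0,\ \ \phi_3=0\text{ on }\Gamma_0,\ \ \phi_h=0\text{ on }\Gamma_{i-1}\text{ if }\beta_i=\infty\},\qquad T\phi=\phi_3|_{\Gamma_1}.
$$
The space $V$ is invariant under horizontal translations and horizontal Fourier truncations. For $\phi\in V$, the function $T\phi$ has zero mean, and the normal trace theorem gives
\begin{equation}\label{ntr}
\|T\phi\|_{H^{-1/2}}\le C\|\phi\|_{L^2}.
\end{equation}
For $\zeta$ with zero mean, set $\mathcal R\zeta=(\nabla_s(-\Delta_s)^{-1}\partial_3E\zeta,\,E\zeta)$. This field is divergence free, vanishes on $\Gamma_0$ and equals $\zeta e_3$ on $\Gamma_1$. By Parseval's identity,
\begin{equation}\label{ext}
E:H^{r-1/2}(\omega)\to H^r(Q)\quad\text{and}\quad\mathcal R:\dot H^{r-1/2}(\omega)\to H^r(Q)\quad\text{are bounded for }r=0,1,2,\dots
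\end{equation}

Forces are pairs $\ell=(f,g)$ in $Y=L^2(Q)\times H^{1/2}(\partial Q)$, acting on $V$ by
$$
\langle\ell,\phi\rangle=\int_Qf\cdot\overline\phi+\int_{\partial Q}g\cdot\overline\phi .
$$
Let $Y_0$ be the closed subspace of pairs that vanish on $V$. We write $\ell\equiv\ell'$ when $\ell-\ell'\in Y_0$, and we put $T^*h=(0,1_{\Gamma_1}he_3)$. By \eqref{ext},
\begin{equation}\label{dual}
|\langle\ell,\mathcal R\zeta\rangle|\le C\|\ell\|_Y\|\zeta\|_{H^{-1/2}} .
\end{equation}

With the notation \eqref{chg}, let $\mathsf N=(-\partial_1\psi,-\partial_2\psi,1)$ and
$$
\mathsf D=\nabla(\sP\widetilde u)(\nabla X)^{-1},\qquad \Sigma=\nu J(\mathsf D+\mathsf D^\top)(\nabla X)^{-\top}.
$$
Define $\mathcal F(\widetilde u,\xi)=(f,g)$ by
\begin{equation}\label{F}
\begin{aligned}
f&=\sP^\top\big[J\partial_t(\sP\widetilde u)-\partial_t\psi\,\partial_3(\sP\widetilde u)+(\widetilde u\cdot\nabla)(\sP\widetilde u)-\nabla\cdot\Sigma-Jf^S\circ X\big],\\
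g&=\sP^\top\Sigma n+\beta|\mathsf N|\,(\sP^\top\sP\,\widetilde u_h)_h .
\end{aligned}
\end{equation}
Here $n=\pm e_3$, and $\beta=\beta_i$ on $\Gamma_{i-1}$. From now on, terms with a factor $\beta_i$ are omitted if $\beta_i=\infty$.

\begin{Lemma}\label{equiv}
Let $(u,\xi)$ have the regularity of $\mathbb U\times\mathbb X$ on a bounded interval, with $\xi$ small in $L^\infty(H^{5/2})$. Then \eqref{sys}, \eqref{bc} hold for some pressure if and only if:
\begin{itemize}
\item $\nabla\cdot u=0$, $Tu=\partial_t\xi$ and $u_3=v_3$ on $\Gamma_0$; moreover $u_h=v_h$ on $\Gamma_0$ if $\beta_1=\infty$, and $u_h=0$ on $\Gamma_1$ if $\beta_2=\infty$;
\item $\sL\xi\in L^2(H^{1/2})$ and, for almost every $t$,
\begin{equation}\label{weak}
\mathcal F(u^S+u,\xi)-\mathcal F(u^S,0)+T^*\sL\xi\equiv(0,1_{\Gamma_0}\beta_1v).
\end{equation}
\end{itemize}
In that case $-\nabla p$ is the first component of $\mathcal F(u^S+u,\xi)-\mathcal F(u^S,0)$.
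\end{Lemma}
\begin{proof}
We have $\nabla\cdot\widetilde u=J(\nabla\cdot U)\circ X$, $\sP e_3=e_3$ and $\sP b\cdot\mathsf N=b_3$. Hence the first item expresses incompressibility and the kinematic conditions. It also gives $U\circ X-\partial_t\eta\,e_3=\sP\widetilde u_h$ on $\Gamma_1$.

For $\phi\in V$, define $\Phi$ by $\Phi\circ X=\sP\phi$. Multiply the fluid equation by $\Phi$ and the plate equation by $T\phi$, and integrate the pressure term by parts. The field $\Phi-(T\phi)e_3$ is tangent to $\Gamma(\eta)$, so \eqref{bc} yields
$$
\langle\mathcal F(\widetilde u,\xi),\phi\rangle+\langle\sL\eta-h^S,T\phi\rangle=\beta_1\int_{\Gamma_0}v\cdot\overline\phi .
$$
Subtract the stationary identity. The choice $\phi=\mathcal R\zeta$ and \eqref{dual} show that $\sL\xi\in L^2(H^{1/2})$, and \eqref{weak} follows.

Conversely, test functions in $V\cap H^1_0(Q)$ and de Rham's theorem give a pressure with $f=-\nabla(P\circ X)$, which is the fluid equation. The remaining identity involves only the trace of $\phi$. Its horizontal part is arbitrary on the faces with $\beta_i<\infty$, which gives the Navier conditions. Then $T\phi$ is arbitrary in $\dot H^{1/2}$, which gives the plate equation up to a function of time. This function fixes the additive constant in $P$.
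\end{proof}

Since $\nabla X\in L^\infty(H^2)\cap H^1(H^1)$ and $\partial_t\psi\in L^\infty(L^3)$ for a strong solution, the chain rule shows that the regularity required of $U$ amounts to $\widetilde u\in L^2(H^2)\cap H^1(L^2)$.

We now linearize. In the next lemma and in Section \ref{s3}, the quantities $X,J,\sP,\mathsf N$ are those of the stationary state, and $\mathcal Pu=(\sP u)\circ X^{-1}$. We set
$$
Mu=(J\sP^\top\sP u,0),\qquad Au=(-\sP^\top\nabla\cdot\Sigma,\ \sP^\top\Sigma n),
$$
where $\Sigma$ is computed from $u$. Then $M:L^2(Q)\to Y$ and $A:H^2(Q)\to Y$ are bounded, and
$$
\langle Mu,\phi\rangle=\int_\Omega\mathcal Pu\cdot\overline{\mathcal P\phi},\qquad
\langle Au,\phi\rangle=a(u,\phi):=2\nu\int_\Omega D(\mathcal Pu):\overline{D(\mathcal P\phi)} .
$$

\begin{Lemma}\label{lin}
At a fixed time, $\mathcal F$ is a $C^1$ function, with values in $Y$, of $(\widetilde u,\partial_t\widetilde u,\xi,\partial_t\xi)$ near $(u^S,0,0,0)$ in $H^2\times L^2\times H^{5/2}\times H^{1/2}$. Its derivative at that point is $M\partial_tu+Au+K_0(u,\xi,\partial_t\xi)$, where
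$$
K_0:H^1(Q)\times H^{5/2}(\omega)\times H^{1/2}(\omega)\to Y\quad\text{is bounded.}
$$
\end{Lemma}
\begin{proof}
By \eqref{ext}, $\nabla\psi\in H^2(Q)$ and $\partial_t\psi\in H^1(Q)$. The coefficients $J$, $\sP$, $(\nabla X)^{-1}$ and $|\mathsf N|$ are analytic functions of $\nabla\psi$ in the Banach algebra $H^2(Q)$. The products $H^2\cdot H^j\subset H^j$ for $j=0,1,2$ and $H^1\cdot H^1\subset L^2$ show that every term of \eqref{F} is analytic, except the one with $f^S\circ X$.

For $\theta\in L^2(\omega\times\mathbb R)$, the map $\xi\mapsto\theta\circ X$ is continuous into $L^2(Q)$. This is clear for $\theta\in C_c$, and follows in general from the uniform bound $\|\theta\circ X\|_{L^2}\le C\|\theta\|_{L^2}$. Applying this to $\partial_3f^S$, we see that $\xi\mapsto f^S\circ X$ is $C^1$, with derivative $\zeta\mapsto(\partial_3f^S\circ X)E\zeta$.

The derivatives in $\xi$ and $\partial_t\xi$ are therefore bounded as stated. The derivative in $\widetilde u$ consists of $A$, the linearized convection and the friction. The last two are bounded from $H^1(Q)$ to $Y$, because $u^S\in H^2$.
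\end{proof}

We put $K(u,\xi)=K_0(u,\xi,Tu)$, which is bounded from $H^1\times H^{5/2}$ to $Y$. The remainder
$$
\mathcal N(u,\xi)=\mathcal F(u^S+u,\xi)-\mathcal F(u^S,0)-M\partial_tu-Au-K_0(u,\xi,\partial_t\xi)
$$
is local in time and does not depend on $\delta$.

\section{Feedback stabilization of the linear system}\label{s3}
In this section $\beta_1>0$, spaces are complexified, and constants are uniform for $0\le\delta\le\delta_0+1$ and $0\le t_1\le t_0+1$. We write
$$
\Pi=\{\Re\lambda\ge-\gamma\},\qquad\sigma=\gamma+1,\qquad \sL(\lambda)=\lambda^2+\alpha\Delta^2-\delta\lambda\Delta,
$$
and $\|\ell\|_\mu=\|\ell\|_Y+|\mu|^{1/4}\|g_h\|_{L^2(\partial Q)}$ for $\ell=(f,g)\in Y$.

We use Cattabriga's estimate for the Stokes system on a $C^2$ domain \cite[Chapter IV]{G}. It is proved by localization, so it holds in the periodic layers $\Omega$ and $Q$. If $W\in H^1$ is divergence free, $-\nu\Delta W+\nabla\pi=F\in L^2$, and the trace of $W$ is in $H^{3/2}$, then
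\begin{equation}\label{cat}
\|W\|_{H^2(\Omega)}\le C\big(\|F\|_{L^2(\Omega)}+\|W\|_{H^{3/2}(\partial\Omega)}\big).
\end{equation}

\begin{Proposition}\label{res}
Let $\Re\mu\ge1$ with $|\mu|$ large, and let $Z_\mu=\mu^{-1}\sL(\mu)$. For each $\ell\in Y$, there is a unique $u\in V\cap H^2(Q)$ with $Tu\in H^{9/2}(\omega)$ and $\mu Mu+Au+T^*Z_\mu Tu\equiv\ell$. Moreover,
\begin{equation}\label{res1}
|\mu|\|u\|_{L^2}+\|u\|_{H^2}+\|Z_\mu Tu\|_{H^{1/2}}\le C\|\ell\|_\mu .
\end{equation}
\end{Proposition}
\begin{proof}
By conjugation we may assume $\Im\mu\ge0$. The symbol $Z_\mu(k)=\mu+\delta|k|^2+\alpha|k|^4/\mu$ satisfies
\begin{equation}\label{sign}
\Re Z_\mu(k)\ge1+\alpha|k|^4|\mu|^{-2},\qquad \Im Z_\mu(k)\ge0\ \text{ if }\ \alpha|k|^4\le|\mu|^2 .
\end{equation}
Korn's inequality gives $\langle Mu,u\rangle+a(u,u)\ge c\|u\|_{H^1}^2$. By the Lax-Milgram theorem, there is a unique $u$ in $V^\sharp=\{\phi\in V\,;\,T\phi\in H^2\}$ such that
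\begin{equation}\label{var}
\mu\langle Mu,\phi\rangle+a(u,\phi)+\langle Z_\mu Tu,T\phi\rangle=\langle\ell,\phi\rangle\qquad(\phi\in V^\sharp).
\end{equation}
Set $\mathcal E(\phi)=|\mu|\|\phi\|_{L^2}+|\mu|^{1/2}\|\phi\|_{H^1}$ and $S=\|\partial_1u\|_{H^1}+\|\partial_2u\|_{H^1}$.

\emph{Step 1: horizontal derivatives.} Let $d_\epsilon$ be a difference quotient in $y_1$ or $y_2$. Put $u_\epsilon=d_\epsilon u$ and take $\phi=-d_{-\epsilon}u_\epsilon\in V^\sharp$. The coefficients of $M$ and the leading coefficients of $a$ lie in $H^{7/2}\subset W^{1,\infty}$. The other coefficients of $a$ lie in $H^{5/2}\subset W^{1,3}$. Therefore
\begin{gather*}
|\langle Mu,\phi\rangle-\langle Mu_\epsilon,u_\epsilon\rangle|\le C\|u\|_{L^2}\|u\|_{H^1},\\
|a(u,\phi)-a(u_\epsilon,u_\epsilon)|\le C\|u\|_{H^1}\|u_\epsilon\|_{H^1}.
\end{gather*}
The plate term equals $\langle Z_\mu Tu_\epsilon,Tu_\epsilon\rangle$, whose real part is nonnegative. Since $\|d_\epsilon g\|_{H^{-1/2}}\le C\|g\|_{H^{1/2}}$, we also have $|\langle\ell,\phi\rangle|\le C\|\ell\|_Y\|u_\epsilon\|_{H^1}$. Taking real parts in \eqref{var} and letting $\epsilon\to0$, we get
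$$
S^2\le C\big(\|\ell\|_Y^2+\|u\|_{H^1}^2+|\mu|\|u\|_{L^2}\|u\|_{H^1}\big).
$$
Hence
\begin{equation}\label{S}
S\le C\|\ell\|_Y+C|\mu|^{-1/4}\mathcal E(u).
\end{equation}

\emph{Step 2: splitting at the resonant frequency.} Write $u=u^<+u^>$, where $u^<$ contains the horizontal modes with $\alpha|k|^4\le|\mu|^2$. On the other modes $|\mu|\le\sqrt\alpha|k|^2$, so $\mathcal E(u^>)\le CS$. The choice $\phi=u^<$ gives
$$
\mu\langle Mu^<,u^<\rangle+a(u^<,u^<)+\langle Z_\mu Tu^<,Tu^<\rangle=\langle\ell,u^<\rangle-\mu\langle Mu^>,u^<\rangle-a(u^>,u^<).
$$
By \eqref{sign}, the three terms on the left lie in the closed first quadrant. We add real and imaginary parts, use Korn's inequality and multiply by $|\mu|$:
$$
\mathcal E(u^<)^2\le C|\mu||\langle\ell,u^<\rangle|+C\mathcal E(u^>)\mathcal E(u^<).
$$
For $\phi\in V$ we have $|\mu||\langle\ell,\phi\rangle|\le C\|\ell\|_\mu\mathcal E(\phi)$. Indeed, the term $g_3$ is handled by \eqref{ntr}, and $g_h$ by the inequality $\|\phi\|_{L^2(\partial Q)}^2\le C\|\phi\|_{L^2}\|\phi\|_{H^1}$. Thus $\mathcal E(u)\le C(\|\ell\|_\mu+S)$. For large $|\mu|$, this and \eqref{S} give $\mathcal E(u)+S\le C\|\ell\|_\mu$.

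\emph{Step 3: the remaining terms.} The trace of $u$ is bounded in $H^{3/2}(\partial Q)$ by $C(S+\|u\|_{H^1})$. Taking $\phi\in V\cap H^1_0(Q)$ in \eqref{var}, we see that $\mathcal Pu$ solves a Stokes system in $\Omega$, with a force bounded in $L^2$ by $C(\|f\|_{L^2}+|\mu|\|u\|_{L^2})$. Since $H^4(\omega)\subset C^2(\omega)$, estimate \eqref{cat} gives $\|u\|_{H^2}\le C\|\ell\|_\mu$. Finally, $\phi=\mathcal R\zeta$ and \eqref{dual} give
$$
\|Z_\mu Tu\|_{H^{1/2}}\le C\|\ell-\mu Mu-Au\|_Y .
$$
This proves \eqref{res1}, and $Tu\in H^{9/2}$ by \eqref{sign}.
\end{proof}

We describe the full linearized system by an affine family of operators. Let
$$
\mathcal D=(V\cap H^2(Q))\times\dot H^{9/2}(\omega),\qquad\mathcal Y=(Y/Y_0)\times\dot H^{3/2}(\omega),
$$
and define $\cA_\delta(\lambda):\mathcal D\to\mathcal Y$ by
$$
\cA_\delta(\lambda)(w,\xi)=\Big(\lambda Mw+Aw+K(w,\xi)+T^*(\lambda Tw+\alpha\Delta^2\xi-\delta\lambda\Delta\xi),\ \lambda\xi-Tw\Big).
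$$
It is norm continuous in $(\lambda,\delta)$. The coefficient of $\lambda$ is bounded for the norm of $H^1\times H^{5/2}$, so it is compact on $\mathcal D$. For $z=(w,\xi)\in\mathcal D$, put
$$
[z]_\lambda=|\lambda|\|w\|_{L^2}+\|w\|_{H^2}+\|\sL(\lambda)\xi\|_{H^{1/2}} .
$$
If $\lambda\xi=Tw$, then $\alpha\Delta^2\xi=\sL(\lambda)\xi-\lambda Tw+\delta\Delta Tw$. Estimating this in $H^{-1/2}$ with \eqref{ntr}, and interpolating, we find
\begin{equation}\label{low}
\|\xi\|_{H^{7/2}}+|\lambda|\|\xi\|_{H^{3/2}}+|\lambda|^{1/2}\big(\|w\|_{H^1}+\|\xi\|_{H^{5/2}}\big)\le C[z]_\lambda .
\end{equation}

\begin{Proposition}\label{pencil}
For $\lambda\in\Pi$ with $|\lambda|$ large, $\cA_\delta(\lambda)$ is invertible, and $\cA_\delta(\lambda)z=(\ell,0)$ implies $[z]_\lambda\le C\|\ell\|_{\lambda+\sigma}$. For every $\lambda$, the operator $\cA_\delta(\lambda)$ is Fredholm of index zero. It is invertible at all but finitely many points of $\Pi$.
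\end{Proposition}
\begin{proof}
Put $\mu=\lambda+\sigma$ and $\xi=Tw/\lambda$. The equation becomes
$$
\mu Mw+Aw+T^*Z_\mu Tw\equiv\ell+\sigma Mw-K(w,\xi)+T^*\rho,
$$
where
$$
\rho=Z_\mu Tw-\sL(\lambda)\xi=-\frac\sigma\mu\sL(\lambda)\xi+\frac{\sigma\lambda}{\mu}(\lambda+\mu-\delta\Delta)\xi .
$$
By \eqref{low}, $\|\rho\|_{H^{1/2}}\le C|\lambda|^{-1/2}[z]_\lambda$. So for large $|\lambda|$, the left side of \eqref{res1} is uniformly equivalent to $[z]_\lambda$. Again by \eqref{low},
$$
\|\sigma Mw-K(w,\xi)+T^*\rho\|_\mu\le C|\lambda|^{-1/4}[z]_\lambda .
$$
Proposition \ref{res} and a Neumann series give existence, uniqueness and the estimate. A nonzero second component $\zeta\in\dot H^{3/2}$ is removed by subtracting $(-\mathcal R\zeta,0)$ from $z$.

For a large real $\lambda_0$ we can now write $\cA_\delta(\lambda)=\cA_\delta(\lambda_0)(I+(\lambda-\lambda_0)\mathcal K)$ with $\mathcal K$ compact. By the Riesz-Schauder theory, the index is zero and the points of non-invertibility have no finite accumulation point. Those in $\Pi$ form a bounded set, hence a finite one.
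\end{proof}

The Fattorini-Hautus test requires unique continuation for the Oseen system and its adjoint. Such results go back to Fabre and Lebeau \cite{FL}. We prove the version needed for $w^S\in H^2$, using the vorticity as in \cite{LUW}.

\begin{Lemma}\label{uc}
Let $\mathcal U\subset\omega\times\mathbb R$ be open and connected. Let $b_1,b_2,b_3\in H^2_{\rm loc}(\mathcal U)$ be scalar and let $b_0\in H^1_{\rm loc}(\mathcal U)$ be matrix valued. Suppose that $\Phi\in L^2_{\rm loc}(\mathcal U)$ satisfies
$$
\nabla\cdot\Phi=0,\qquad\Delta\curl\Phi=\curl\Big(\sum_{j=1}^3\partial_j(b_j\Phi)+b_0\Phi\Big).
$$
If $\Phi$ vanishes on a nonempty open set, then $\Phi=0$.
\end{Lemma}
\begin{proof}
Let $\Theta=\curl\Phi$, so that $-\Delta\Phi=\curl\Theta$. If $\Phi\in H^r_{\rm loc}$ with $r\in\{0,1,2\}$, then $\Delta\Theta\in H^{r-2}_{\rm loc}$. Hence $\Theta\in H^r_{\rm loc}$ and $\Phi\in H^{r+1}_{\rm loc}$. It follows that $Z=(\Phi,\Theta)\in H^2_{\rm loc}$. In the equation for $\Theta$, second derivatives of $\Phi$ occur only through $\sum b_j\partial_j\Theta$. Thus
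\begin{equation}\label{ineq}
|\Delta Z|\le\rho_0|Z|+\rho_1|\nabla Z|,\qquad\rho_0\in L^2_{\rm loc},\quad\rho_1\in L^6_{\rm loc}.
\end{equation}
Suppose that $Z=0$ on $B(x_0,r_0)$, and that $\overline B(x_0,r_2)\subset\mathcal U$ with $r_0<r_1<r_2$. Let $\varphi=e^{-\varkappa|x-x_0|^2}$ with $\varkappa$ large. The classical Carleman estimate \cite[Section 3]{LL} states that, for large $s$ and $W\in H^2$ supported in $\{r_0\le|x-x_0|\le r_2\}$,
$$
s^{3/2}\|e^{s\varphi}W\|_{L^2}+s^{1/2}\|e^{s\varphi}\nabla W\|_{L^2}\le C\Lambda,\qquad\Lambda:=\|e^{s\varphi}\Delta W\|_{L^2}.
$$
Computing $\Delta(e^{s\varphi}W)$, we deduce $\|e^{s\varphi}W\|_{H^2}+\|e^{s\varphi}\nabla W\|_{H^1}\le Cs^{1/2}\Lambda$. The inequalities $\|\cdot\|_{L^\infty}^2\le C\|\cdot\|_{H^1}\|\cdot\|_{H^2}$ and $\|\cdot\|_{L^3}^2\le C\|\cdot\|_{L^2}\|\cdot\|_{H^1}$ then give
$$
\|e^{s\varphi}W\|_{L^\infty}+\|e^{s\varphi}\nabla W\|_{L^3}\le C\Lambda .
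$$
Take $W=\theta Z$, where $\theta\in C_c^\infty(B(x_0,r_2))$ equals $1$ on $B(x_0,r_1)$. Split $\rho_0$ and $\rho_1$ into bounded functions and functions that are small in $L^2$ and $L^6$ respectively. For large $s$, the terms coming from \eqref{ineq} are absorbed. What remains is supported where $\nabla\theta\ne0$, so $\Lambda\le C\exp(se^{-\varkappa r_1^2})$. Letting $s\to\infty$ gives $Z=0$ on $B(x_0,r_1)$. We conclude by connectedness.
\end{proof}

We now define a class of actuators. Let $B$ be a small ball centered on $\Gamma_c$, with $B\cap\Gamma_0\subset\Gamma_c$, $B\subset\{y_3<1/2\}$ and $\psi^S=y_3$ on $B\cap Q$. Let $\mathcal G$ be the space of real divergence-free fields in $C_c^\infty(B)$. For $G\in\mathcal G$, put
$$
v_G=G+\frac{2\nu}{\beta_1}[D(G)n]_\tau\quad\text{on }\Gamma_0,
$$
with $1/\infty=0$. This is the only place where $\beta_1>0$ is used. The field $v_G$ lies in $C_c^\infty(\Gamma_c)$ and has zero flux. Let
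$$
\mathcal SG=-\nu\Delta G+(w^S\cdot\nabla)G+(G\cdot\nabla)w^S .
$$
Elements of $V$ are tangent to $\Gamma_0$, so
\begin{equation}\label{lift}
MG=(G,0),\qquad AG+K(G,0)-(0,1_{\Gamma_0}\beta_1v_G)\equiv(\mathcal SG,0).
\end{equation}
We set $\mathcal B(\lambda)G=\big((\lambda G+\mathcal SG,0),0\big)\in\mathcal Y$.

\begin{Proposition}\label{hautus}
Let $\lambda\in\mathbb C$.
\begin{enumerate}
\item If $\vartheta\in\mathcal Y'$ vanishes on the range of $\cA_\delta(\lambda)$ and on $\mathcal B(\lambda)\mathcal G$, then $\vartheta=0$.
\item If $(w,\xi)\in\ker\cA_\delta(\lambda)$, $\xi=0$ and $\mathcal Pw=0$ in $\mathcal O$, then $w=0$.
\end{enumerate}
\end{Proposition}
\begin{proof}
1. With bilinear pairings, write
$$
\vartheta\big((f,g),\zeta\big)=\int_Qf\cdot\phi+\theta(g)+\theta'(\zeta),\qquad\phi\in L^2(Q),\quad\theta\in H^{-1/2}(\partial Q),\quad\theta'\in\dot H^{-3/2}(\omega).
$$
For $\rho\in H^1(Q)$, the pairs
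\begin{equation}\label{null}
(\nabla\rho,-1_{\Gamma_1}\rho e_3)\quad\text{and}\quad(0,1_{\Gamma_0}\rho e_3)
\end{equation}
belong to $Y_0$, so $\vartheta$ vanishes on them. Hence $\Phi=\mathcal P\phi$, extended by zero, is divergence free in $\Omega\cup B$. Moreover,
$$
\int_\Omega(\lambda\Psi+\mathcal S\Psi)\cdot\Phi=0
$$
for $\Psi\in\mathcal G$, by assumption. The same identity holds for divergence-free $\Psi\in C_c^\infty(\Omega)$, by applying $\vartheta$ to $\cA_\delta(\lambda)(\mathcal P^{-1}\Psi,0)$. Extend $w^S$ to an $H^2$ field on $\Omega\cup B$ and take for $\Psi$ the curl of a test field. We obtain, in $\Omega$ and in $B$, hence in their union,
$$
\nu\Delta\curl\Phi=\curl\Big(\lambda\Phi-\sum_j\partial_j(w_j^S\Phi)+(\nabla w^S)^\top\Phi\Big).
$$
Since $\Phi=0$ below $\Gamma_0$, Lemma \ref{uc} gives $\phi=0$. Then \eqref{null} gives $\theta_3=0$.

Let $i\in\{0,1\}$ and $b\in C^\infty(\omega;\mathbb R^2)$. Choose a smooth $\varrho(y_3)$ equal to $(y_3-i)^2/2$ near $\Gamma_i$ and to $0$ near the other face. The field $w=(\varrho'b,-\varrho\,\nabla_s\cdot b)$ belongs to $V$ and vanishes on $\partial Q$, and $\partial_3w=(b,0)$ on $\Gamma_i$. On this face $\mathsf D=J^{-1}\sP(b,0)\otimes\mathsf N$ and $\sP(b,0)\cdot\mathsf N=0$. The boundary component of $\cA_\delta(\lambda)(w,0)$ is therefore
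$$
\pm1_{\Gamma_i}\,\nu J^{-1}|\mathsf N|^2\,\sP^\top\sP(b,0).
$$
Its horizontal part is the product of $b$ by an invertible $C^1$ matrix. Such products are dense in $H^{1/2}$, so $\theta_h=0$. Finally, testing with $(\mathcal R\zeta,0)$ gives $\theta'=0$.

2. We have $Tw=\lambda\xi=0$. Compactly supported test functions show that $W=\mathcal Pw$ satisfies $\curl(\lambda W+\mathcal SW)=0$ in $\Omega$. Lemma \ref{uc} applies.
\end{proof}

By Proposition \ref{pencil}, the kernel and cokernel of $\cA_{\delta_0}(\lambda)$ are finite-dimensional, and they are trivial for all but finitely many $\lambda\in\Pi$. Proposition \ref{hautus} therefore provides finitely many $G_1,\dots,G_{N_c}\in\mathcal G$ and real sensors $(\phi_i,\zeta_i)$ such that
\begin{equation}\label{FH}
\operatorname{Ran}\cA_{\delta_0}(\lambda)+\mathcal B(\lambda)\mathbf G\,\mathbb C^{N_c}=\mathcal Y,\qquad
\ker\cA_{\delta_0}(\lambda)\cap\ker\mathcal C=\{0\}\qquad(\lambda\in\Pi).
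\end{equation}
Here
$$
\mathbf Gc=\sum_jc_jG_j,\qquad\mathcal C(u,\xi)_i=\int_{\mathcal O}\mathcal Pu\cdot\phi_i+\int_\omega\xi\zeta_i .
$$
We take $v_j=v_{G_j}$. Since $E\xi=0$ on $(X^S)^{-1}(\mathcal O)$, the measurement \eqref{meas} is exactly $m=\mathcal C(u,\xi)$, also for the nonlinear system.

For $z=(w,\xi)\in\mathcal D$ and a controller state $q$, define the closed-loop operator
$$
\cA^{\rm cl}(\lambda)(z,q)=\Big(\cA_\delta(\lambda)z+\mathcal B(\lambda)\mathbf Gc,\ (\lambda-A_c)q-B_c\,\mathcal C(w+\mathbf Gc,\xi)\Big),\qquad c=e^{-\lambda t_1}C_cq .
$$

\begin{Proposition}\label{design}
There exist real matrices $A_c,B_c,C_c$ and $\varepsilon\in(0,1]$ such that $\cA^{\rm cl}(\lambda)$ is invertible whenever $\lambda\in\Pi$ and $|\delta-\delta_0|+|t_1-t_0|\le\varepsilon$. If $\cA^{\rm cl}(\lambda)(z,q)=((\ell,0),d)$, then
\begin{equation}\label{clest}
[z]_\lambda+|\lambda+\sigma||q|\le C\big(\|\ell\|_{\lambda+\sigma}+|d|\big).
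\end{equation}
\end{Proposition}
\begin{proof}
In Steps 1--3 we take $(\delta,t_1)=(\delta_0,t_0)$.

\emph{Step 1: finite-dimensional reduction.} On $\mathcal D\times\mathbb C^{N_c}$, consider the system with input $b$ and output $m$,
\begin{equation}\label{aug}
\widetilde\cA(\lambda)(z,c):=\big(\cA_{\delta_0}(\lambda)z+\mathcal B(\lambda)\mathbf Gc,\ (\lambda+\sigma)c\big)=(0,b),\qquad m=\mathcal C(w+\mathbf Gc,\xi).
\end{equation}
For a large real $\lambda_0$, we have $\widetilde\cA(\lambda)=\widetilde\cA(\lambda_0)(I+(\lambda-\lambda_0)\mathcal K)$ with $\mathcal K$ compact. The finitely many singular points $\lambda\in\Pi$ correspond to the eigenvalues $(\lambda_0-\lambda)^{-1}$ of $\mathcal K$. Let $\pi_+$ be the Riesz projection for these eigenvalues. It has finite rank and commutes with conjugation. Let $\mathcal K_+$ be the restriction of $\mathcal K$ to its range, and put
$$
x=\pi_+(z,c),\qquad\mathsf A=\lambda_0-\mathcal K_+^{-1},\qquad\mathsf Bb=\mathcal K_+^{-1}\pi_+\widetilde\cA(\lambda_0)^{-1}(0,b).
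$$
On $\ker\pi_+$, the operator $I+(\lambda-\lambda_0)\mathcal K$ is invertible for every $\lambda\in\Pi$. Hence \eqref{aug} is equivalent to
\begin{equation}\label{red}
(\lambda-\mathsf A)x=\mathsf Bb,\qquad(I-\pi_+)(z,c)=R_-(\lambda)b,\qquad m=\mathsf Cx+H_-(\lambda)b .
\end{equation}
Here $\mathsf C$ is the restriction of the output map, and $R_-,H_-$ are holomorphic near $\Pi$. In a real basis, $\mathsf A,\mathsf B,\mathsf C$ are real matrices.

The spectrum of $\mathsf A$ lies in $\Pi$. The first condition in \eqref{FH} shows that $(\lambda-\mathsf A,\mathsf B)$ is onto for $\lambda\in\Pi$. An eigenvector of $\mathsf A$ lies in $\ker\widetilde\cA(\lambda)=\ker\cA_{\delta_0}(\lambda)\times\{0\}$, so the second condition shows that it is not in $\ker\mathsf C$. By the Hautus test, $(\mathsf A,\mathsf B)$ is controllable and $(\mathsf C,\mathsf A)$ is observable.

For large $\lambda\in\Pi$, the solution of \eqref{aug} satisfies $|\lambda||c|+[z]_\lambda\le C|b|$, by Proposition \ref{pencil}. Then \eqref{low} gives $|m|\le C|\lambda|^{-1/2}|b|$. Thus $H_-(\lambda)\to0$ as $\lambda\to\infty$ in $\Pi$.

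\emph{Step 2: the delay.} Set
\begin{gather*}
\mathsf B_0=e^{-t_0\mathsf A}\mathsf B,\qquad
\mathsf E(\lambda)=(\lambda-\mathsf A)^{-1}\big(e^{-\lambda t_0}-e^{-t_0\mathsf A}\big)\mathsf B,\\
H(\lambda)=\mathsf C\mathsf E(\lambda)+e^{-\lambda t_0}H_-(\lambda).
\end{gather*}
The function $\mathsf E$ extends to an entire function, and $(\mathsf A,\mathsf B_0)$ is controllable. If the input in \eqref{aug} is $e^{-\lambda t_0}b$, then $\widetilde x=x-\mathsf E(\lambda)b$ satisfies
\begin{equation}\label{art}
(\lambda-\mathsf A)\widetilde x=\mathsf B_0b,\qquad m=\mathsf C\widetilde x+H(\lambda)b .
\end{equation}
The function $H$ is holomorphic near $\Pi$, tends to $0$ at infinity in $\Pi$, and satisfies $H(\overline\lambda)=\overline{H(\lambda)}$. The map $\lambda\mapsto(\lambda+\sigma)^{-1}$ sends $\Pi\cup\{\infty\}$ onto a closed disc, and polynomials are dense in the disc algebra. So $H$ is a uniform limit on $\Pi$ of sums
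$$
H_*(\lambda)=\sum_{j=1}^{j_0}H_j(\lambda+\sigma)^{-j}
$$
with real matrices $H_j$.

\emph{Step 3: the controller.} By pole placement, choose real $\mathsf K_1,\mathsf K_2$ such that $\mathsf A+\mathsf B_0\mathsf K_1$ and $\mathsf A+\mathsf K_2\mathsf C$ have no spectrum in $\Pi$. Let $q=(\widehat x,r_1,\dots,r_{j_0})$ and $C_cq=r_1$. Define $A_c,B_c$ by the equations
\begin{gather*}
\widehat x'=(\mathsf A+\mathsf B_0\mathsf K_1)\widehat x+\mathsf K_2\Big(\mathsf C\widehat x+\sum_jH_jr_j-m\Big),\\
r_1'+\sigma r_1=\mathsf K_1\widehat x,\qquad r_j'+\sigma r_j=r_{j-1}\quad(2\le j\le j_0).
\end{gather*}
Suppose that $\cA^{\rm cl}(\lambda)(z,q)=0$ with $\lambda\in\Pi$, and put $b=\mathsf K_1\widehat x$. Then $r_j=(\lambda+\sigma)^{-j}b$, and $(z,c)$ solves \eqref{aug} with input $e^{-\lambda t_0}b$. By \eqref{art}, the error $e=\widehat x-\widetilde x$ satisfies
\begin{align*}
(\lambda-\mathsf A-\mathsf K_2\mathsf C)e&=\mathsf K_2(H_*-H)b,\\
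(\lambda-\mathsf A-\mathsf B_0\mathsf K_1)\widehat x&=\mathsf K_2\big(\mathsf Ce+(H_*-H)b\big).
\end{align*}
Both matrix resolvents are bounded on $\Pi$. Hence $|b|\le C_*\sup_\Pi|H_*-H|\,|b|$, with $C_*$ independent of $H_*$ and $\lambda$. Fix $H_*$ so that $C_*\sup_\Pi|H_*-H|<1$. Then $b=0$, so $e$, $q$ and $x$ vanish, and \eqref{red} gives $z=0$. The operator $\cA^{\rm cl}(\lambda)$ is a finite-rank perturbation of $\cA_\delta(\lambda)\times I$. It has index zero, so it is invertible.

\emph{Step 4: uniformity.} Let now $(\delta,t_1)$ vary. For large $\lambda\in\Pi$, Proposition \ref{pencil} and \eqref{low} give
$$
[z]_\lambda\le C\big(\|\ell\|_{\lambda+\sigma}+|\lambda||q|\big),\qquad|\lambda||q|\le C\big(|d|+|q|+|\lambda|^{-1/2}[z]_\lambda\big).
$$
This proves \eqref{clest}, and thus invertibility, outside a compact subset of $\Pi$ that does not depend on $(\delta,t_1)$. On that compact set, the claims follow for small $\varepsilon$ from Step 3 and the norm continuity of $\cA^{\rm cl}$ in $(\lambda,\delta,t_1)$.
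\end{proof}

We return to the time domain. Let
$$
\mathbb F=\{(f,g)\in L^2_\gamma(Y)\ ;\ g_h\in H^{1/4}_\gamma(L^2(\partial Q))\},\qquad
\mathbb S=L^2_\gamma(H^1(Q))\cap H^{1/2}_\gamma(L^2(Q)).
$$
By \cite[Chapter 4, Section 2]{LM}, we have $\mathbb S=[L^2_\gamma(L^2),\mathbb U]_{1/2}$, and the maps
\begin{equation}\label{LM}
\nabla:\mathbb U\to\mathbb S,\qquad\text{trace}:\mathbb S\to L^2_\gamma(H^{1/2}(\partial Q))\cap H^{1/4}_\gamma(L^2(\partial Q))
\end{equation}
are bounded. By interpolation, $\mathbb U\times\mathbb X$ embeds in $L^\infty_\gamma(H^1\times H^{5/2})$ and in $H^{1/2}_\gamma(H^1\times H^{5/2})$. In particular, $M\partial_t+A+K$ is bounded from $\mathbb U\times\mathbb X$ to $\mathbb F$.

Let $\mathbb E_\delta$ be the space of $(w,\xi)\in\mathbb U\times\mathbb X$ such that $w(t)\in V$, $\partial_t\xi=Tw$ and
$$
\|(w,\xi)\|_{\mathbb E_\delta}=\|w\|_{\mathbb U}+\|\xi\|_{\mathbb X}+\|\sL\xi\|_{L^2_\gamma(H^{1/2})}+\|\xi(0)\|_{H^3}+\|\partial_t\xi(0)\|_{H^1}<\infty .
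$$
Compatible data are exactly the triples $(u^0,\xi^0,\xi^1)\in V\times\dot H^3\times\dot H^1$ with $Tu^0=\xi^1$.

\begin{Lemma}\label{trace}
If $(w,\xi)\in\mathbb E_\delta$, then $e^{\gamma t}(w,\xi,\partial_t\xi)$ is continuous in $H^1\times H^3\times H^1$ and bounded there by $C\|(w,\xi)\|_{\mathbb E_\delta}$. The continuity also holds for functions with this regularity on a compact interval. Conversely, any compatible data are the initial values of an element of $\mathbb E_\delta$ of norm at most $CI_0$.
\end{Lemma}
\begin{proof}
The claim on $w$ is standard. Let $\xi_k,h_k$ be the Fourier coefficients of $\xi$ and $\sL\xi$, and let $e_k=|k|^2|\xi_k'|^2+\alpha|k|^6|\xi_k|^2$. Since $\delta\geq0$,
\begin{equation}\label{en}
e_k'\le2|k|^2\Re\big(h_k\overline{\xi_k'}\big)\le|k||h_k|^2+|k|^3|\xi_k'|^2 .
\end{equation}
Hence $\sum_k\sup_te^{2\gamma t}e_k(t)\le C\|(w,\xi)\|^2_{\mathbb E_\delta}$. This gives the bound, and the continuity by uniform convergence.

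For the converse, solve $\sL\zeta+(-\Delta)^{1/2}\partial_t\zeta=0$ mode by mode on $(0,1)$, with data $(\xi^0,\xi^1)$. The first inequality in \eqref{en} gives
$$
e_k(t)+2\int_0^t|k|^3|\zeta_k'|^2\le e_k(0).
$$
Multiplying the equation by $|k|^3\overline{\zeta_k}$ and integrating, we get
$$
\alpha\int_0^1|k|^7|\zeta_k|^2=\int_0^1|k|^3|\zeta_k'|^2-\Big[|k|^3\Re(\zeta_k'\overline{\zeta_k})+\tfrac12(\delta|k|^5+|k|^4)|\zeta_k|^2\Big]_0^1\le Ce_k(0).
$$
So $\zeta\in L^2(H^{7/2})\cap H^1(H^{3/2})\cap H^2(H^{-1/2})$ and $\sL\zeta\in L^2(H^{1/2})$, with norms at most $CI_0$.

Let $V_0=V\cap\ker T$. The $H^1$ inner product on $V_0$ defines a positive self-adjoint operator $A_0$ in the $L^2$ closure of $V_0$, with form domain $V_0$. Horizontal difference quotients and \eqref{cat} in $Q$ show that the domain of $A_0$ embeds in $H^2(Q)$. Take $\theta\in C_c^\infty([0,1))$ equal to $1$ near $0$. By \eqref{ext}, the pair
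$$
\xi=\theta\zeta,\qquad w=\mathcal R\partial_t\xi+\theta e^{-tA_0}(u^0-\mathcal R\xi^1)
$$
has the required properties.
\end{proof}

Write $u=w+\mathbf Gc$ with $c(t)=C_cq(t-t_1)$. By Lemma \ref{equiv} and \eqref{lift}, the closed-loop problem is the system
\begin{equation}\label{cl}
\left\{\begin{array}{l}
M\partial_tw+Aw+K(w,\xi)+T^*\sL\xi+\big((\partial_t+\mathcal S)\mathbf Gc,0\big)\equiv\ell,\\[2pt]
w(t)\in V,\qquad\partial_t\xi=Tw,\\[2pt]
q'=A_cq+B_c\,\mathcal C(w+\mathbf Gc,\xi)+d,\qquad q=0\text{ for }t\le0,\\[2pt]
(w,\xi,\partial_t\xi)(0)=(u^0,\xi^0,\xi^1),
\end{array}\right.
\end{equation}
with $\ell=-\mathcal N(u,\xi)$ and $d=0$.

\begin{Theorem}\label{linear}
Let $|\delta-\delta_0|+|t_1-t_0|\le\varepsilon$. For compatible data, $\ell\in\mathbb F$ and $d\in L^2_\gamma$, system \eqref{cl} has a unique solution in $\mathbb E_\delta\times H^1_\gamma$, and
\begin{equation}\label{linest}
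\|(w,\xi)\|_{\mathbb E_\delta}+\|q\|_{H^1_\gamma}+\|u\|_{\mathbb U}\le C_0\big(I_0+\|\ell\|_{\mathbb F}+\|d\|_{L^2_\gamma}\big).
\end{equation}
Any solution with the same regularity on a bounded interval $(0,t_*)$ is the restriction of this one.
\end{Theorem}
\begin{proof}
After subtracting the lifting of Lemma \ref{trace}, we may assume that the initial data vanish. The Laplace transform then turns \eqref{cl} into
$$
\cA^{\rm cl}(\lambda)(\widehat z,\widehat q)=\big((\widehat\ell,0),\widehat d\,\big),\qquad\Re\lambda>-\gamma .
$$
Here $\widehat z(\lambda)\in\mathcal D$, because $\sL(\lambda)\widehat\xi\in H^{1/2}$. Uniqueness follows from Proposition \ref{design}.

For existence, recall that extension by zero is bounded on $H^{1/4}(0,\infty)$. By the Paley-Wiener theorem, $\widehat\ell$, $(\lambda+\sigma)^{1/4}\widehat g_h$ and $\widehat d$ belong to the Hardy spaces of the half-plane $\Re\lambda>-\gamma$. The solution $(\widehat z,\widehat q)$ is holomorphic there. By \eqref{clest} and \eqref{low}, the function
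$$
\big(\widehat w,\ \lambda\widehat w,\ \widehat\xi,\ \lambda\widehat\xi,\ \sL(\lambda)\widehat\xi\,\big)
$$
belongs to the Hardy space with values in $H^2\times L^2\times H^{7/2}\times H^{3/2}\times H^{1/2}$, and $(\lambda+\sigma)\widehat q$ is also of Hardy class. The inverse transforms vanish for $t<0$ and have the required regularity on the whole line. They therefore have zero initial values, solve \eqref{cl} and satisfy \eqref{linest}.

For the last claim, consider a solution on $(0,t_*)$ with zero data and zero sources. Extend it beyond $t_*$ to an element of $\mathbb E_\delta\times H^1_\gamma$, using Lemma \ref{trace} at time $t_*$. The extension solves \eqref{cl} with sources supported in $[t_*,\infty)$. Since \eqref{cl} is invariant under time shifts, these sources also admit a solution that vanishes on $(0,t_*)$. The two solutions coincide by uniqueness.
\end{proof}

\section{Fixed point}\label{s4}
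It remains to check that the regularity $\xi\in\mathbb X$ is enough for the nonlinear terms.

\begin{Lemma}\label{nl}
There is a nondecreasing function $\varpi$, with $\varpi(r)\to0$ as $r\to0$, such that for small $r$
$$
\|\mathcal N(z)-\mathcal N(z')\|_{\mathbb F}\le\varpi(r)\|z-z'\|_{\mathbb U\times\mathbb X}\qquad\text{if }\ \|z\|_{\mathbb U\times\mathbb X},\ \|z'\|_{\mathbb U\times\mathbb X}\le r .
$$
Moreover $\mathcal N(0)=0$.
\end{Lemma}
\begin{proof}
Let
$$
\mathbb Q=L^\infty_\gamma(H^2(Q))\cap L^2_\gamma(H^2(Q))\cap H^1_\gamma(H^1(Q)).
$$
By \eqref{ext}, the map $\xi\mapsto(\nabla E\xi,\partial_tE\xi)$ is bounded from $\mathbb X$ to $\mathbb Q\times L^2_\gamma(H^2)$. We adjoin the time-independent functions to our spaces:
$$
\widetilde{\mathbb Q}=H^2\oplus\mathbb Q,\qquad\widetilde{\mathbb U}=H^2\oplus\mathbb U,\qquad\widetilde{\mathbb S}=H^1\oplus\mathbb S,\qquad\widetilde{\mathbb L}=L^2\oplus L^2_\gamma(L^2).
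$$
Since $\gamma>0$ and $H^2\cdot H^j\subset H^j$ for $j=0,1,2$, the space $\widetilde{\mathbb Q}$ is a unital Banach algebra that acts boundedly on $\widetilde{\mathbb L}$. It also acts on $\widetilde{\mathbb U}$, because
$$
\|(\partial_t\rho)\,u\|_{L^2_\gamma(L^2)}\le C\|\partial_t\rho\|_{L^2_\gamma(H^1)}\|u\|_{L^\infty(H^1)} .
$$
By interpolation it acts on $\mathbb S$. The same inequality gives $\mathbb Q\cdot H^1\subset\mathbb S$, so it acts on $\widetilde{\mathbb S}$.

The stationary values of $J$ and $|\mathsf N|$ are invertible in $H^2(Q)$. The geometric and binomial series show that $J$, $\sP$, $(\nabla X)^{-1}$ and $|\mathsf N|$ are analytic functions of $\xi$ near $0\in\mathbb X$, with values in $\widetilde{\mathbb Q}$. Consequently $\sP\widetilde u\in\widetilde{\mathbb U}$ and, by \eqref{LM}, $\Sigma\in\widetilde{\mathbb S}$ depend analytically on $(u,\xi)$.

The maps $\partial_t:\widetilde{\mathbb U}\to\widetilde{\mathbb L}$ and $\nabla\cdot:\widetilde{\mathbb S}\to\widetilde{\mathbb L}$ are bounded. So are the bilinear maps
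$$
(\rho,W)\mapsto\rho\,\partial_jW,\qquad\big(H^2\oplus L^2_\gamma(H^2)\big)\times\widetilde{\mathbb U}\to\widetilde{\mathbb L},
$$
since $H^2\subset L^\infty$ and $\mathbb U\subset L^\infty(H^1)\cap L^2_\gamma(H^1)$. Thus the first four terms of $f$ in \eqref{F} are analytic with values in $\widetilde{\mathbb L}$. On each face, $g$ is the trace of an analytic function with values in $\widetilde{\mathbb S}$. The time-independent parts are the stationary values. After they are subtracted, \eqref{LM} shows that all these terms are analytic with values in $\mathbb F$.

By the proof of Lemma \ref{lin}, $\xi\mapsto f^S\circ X$ is $C^1$ from $H^{5/2}$ to $L^2$. Its first-order Taylor remainder is therefore Lipschitz on the ball of radius $r$, with a constant that tends to $0$ with $r$. Since $\mathbb X\subset L^\infty(H^{5/2})\cap L^2_\gamma(H^{5/2})$, the same is true from $\mathbb X$ to $L^2_\gamma(L^2)$. This property is preserved by multiplication by the analytic factor $J\sP^\top$, and it holds for analytic maps. As $\mathcal N$ is the sum of the first-order remainders of all the terms, the lemma follows.
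\end{proof}

\subsection{Proof of Theorem \ref{main}}
\emph{Existence.} For real $\ell\in\mathbb F$ with $\|\ell\|_{\mathbb F}\le I_0$, let $z_\ell=(u,\xi)$ be given by Theorem \ref{linear} with $d=0$. It is real by uniqueness, and $\|z_\ell\|_{\mathbb U\times\mathbb X}\le2C_0I_0$. Choose $R$ so small that Lemmas \ref{equiv} and \ref{nl} apply on the ball of radius $4C_0R$, and that $2C_0\varpi(2C_0R)\le1$. Then $\ell\mapsto-\mathcal N(z_\ell)$ maps the ball of radius $I_0$ into itself, with Lipschitz constant at most $1/2$. Its fixed point gives a global strong solution, by Lemmas \ref{equiv} and \ref{trace}. Estimate \eqref{est} follows from \eqref{linest}, Lemma \ref{trace} and the formula for $\nabla p$ in Lemma \ref{equiv}. None of the constants depends on $(\delta,t_1)$.

\emph{Uniqueness.} Let $z$ be the solution just constructed, and consider another strong solution with the same data. Suppose that the largest time $t_*\geq0$ up to which they agree is finite. By continuity of the displacement, the change of variables applies to the second solution on $[0,t_*+\epsilon]$ for small $\epsilon\le1$. Call the transformed solution $z'$.

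Reflect $z'-z$ about the time $t_*+\epsilon$ and extend it by zero. This gives $\overline z\in\mathbb U\times\mathbb X$ with
$$
\|\overline z\|_{\mathbb U\times\mathbb X}\le C_1\|z'-z\|_\epsilon,
$$
where $\|\cdot\|_\epsilon$ is the weighted norm on $(t_*,t_*+\epsilon)$ and $C_1$ depends only on $\gamma$. The right side tends to $0$ with $\epsilon$, so we may assume that $\|z+\overline z\|_{\mathbb U\times\mathbb X}\le4C_0R$.

On $(0,t_*+\epsilon)$, the difference of the two solutions solves \eqref{cl} with zero data, $d=0$ and $\ell=\mathcal N(z)-\mathcal N(z+\overline z)$. Theorem \ref{linear} and Lemma \ref{nl} give
$$
\|z'-z\|_\epsilon\le C_0C_1\varpi(4C_0R)\|z'-z\|_\epsilon .
$$
We decrease $R$ so that $C_0C_1\varpi(4C_0R)<1$. Then $z'=z$ up to time $t_*+\epsilon$, and the pressures and controller states agree as well. This contradicts the definition of $t_*$. \qed

\subsection{Proof of Proposition \ref{neg}}
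Section \ref{s2} and Lemma \ref{nl} do not use $\beta_1>0$. Let $\phi=\cos(\kappa y_3)e_1$, so that $\phi\in V$ and $T\phi=0$. Suppose that $R$ and $C$ exist, and consider the solution with data $(\epsilon\phi,0,0)$ for small $\epsilon>0$.

At the rest state, $K_0$ reduces to the friction on $\Gamma_1$. We have
$$
2D(u):D(\phi)=-\kappa\sin(\kappa y_3)(\partial_3u_1+\partial_1u_3),
$$
and the term $\partial_1u_3$ integrates to zero by periodicity. An integration by parts in $y_3$ gives
$$
\langle Au+K_0(u,\xi,\partial_t\xi),\phi\rangle=\nu\kappa^2\int_Qu\cdot\phi+(\beta_2\cos\kappa-\nu\kappa\sin\kappa)\int_{\Gamma_1}u_1 .
$$
The last term vanishes by the choice of $\kappa$, or because $u_1=0$ on $\Gamma_1$ if $\beta_2=\infty$. Since $\beta_1=0$, the control does not appear in \eqref{weak}. Hence $\theta(t)=\int_Qu(t)\cdot\phi$ satisfies
$$
\theta'+\nu\kappa^2\theta=-\langle\mathcal N(u,\xi),\phi\rangle .
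$$
As $\gamma>\nu\kappa^2$, we have $e^{\nu\kappa^2t}\theta(t)\to0$ as $t\to\infty$. By the Cauchy-Schwarz inequality and Lemma \ref{nl},
$$
\epsilon\|\phi\|_{L^2}^2=\theta(0)=\int_0^\infty e^{\nu\kappa^2t}\langle\mathcal N(u,\xi),\phi\rangle\,dt\le C'\varpi(C'\epsilon)\,\epsilon,
$$
with $C'$ independent of $\epsilon$. This is impossible for small $\epsilon$. \qed

\end{document}
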